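# Maximum Likelihood Adaptive Quantization for Wireless Sensor Networks: A Martingale Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the one-bit adaptive quantization (AQ) scheme of Fang and Li, in which each sensor takes as its threshold the maximum likelihood (ML) estimate computed from the bits already broadcast. Their main result is that, in independent Gaussian noise of known variance, the Cramér-Rao bound (CRB) of the scheme is asymptotically $\pi/2$ times the variance of the unquantized sample mean. The original argument quotes the consistency of the ML thresholds, which is the principal difficulty. We give a short proof that includes this step: the integral of the likelihood ratio over a half-line is a nonnegative martingale, and its increments can vanish only if the thresholds do not persistently overshoot the parameter. No bound on the parameter or the thresholds is needed. Since the ML estimate exists only after both signs have been observed, we assume that the start-up phase produces both signs with probability one. The proof also covers the original two-sensor start-up, conditioned on the event, taken for granted by Fang and Li, that its two bits differ.**

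***Index Terms*— Adaptive quantization, Cramér-Rao bound, distributed estimation, martingales.**

## I. Introduction

A sensor in a wireless network can often afford to transmit only a coarse description of what it measures. In the extreme case it sends one bit, and the question is how much accuracy this costs at the fusion center (FC).

We study this question for the model of Fang and Li [1]. Sensor $n$ observes

$$x_n=\theta+w_n,\qquad n=1,\ldots,N, \tag{1}$$

where $\theta\in\mathbb R$ is unknown and the $w_n$ are independent and identically distributed (i.i.d.) Gaussian variables with mean zero and known variance $\sigma_w^2>0$. It compares $x_n$ with a threshold $\tau_n$ and broadcasts $b_n=\operatorname{sgn}(x_n-\tau_n)\in\{-1,+1\}$.

Under fixed quantization (FQ) [2], [3], all sensors share one threshold. The CRB is $\pi\sigma_w^2/(2N)$ if that threshold happens to equal $\theta$, and it deteriorates rapidly away from $\theta$. Feedback to the quantizer, already considered in [2], is a natural remedy. In the AQ scheme of [1] (see also [4]), $\tau_n$ is the ML estimate based on $b_1,\ldots,b_{n-1}$, and Proposition 1 of [1] states that the CRB is then asymptotic to $\pi\sigma_w^2/(2N)$. The proof there takes the convergence of $\tau_n$ to $\theta$ from the textbook theory of ML estimation [5], although the bits are neither independent nor identically distributed. The factor $\pi/2$ is also attained by stochastic gradient and two-stage schemes [6].

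In statistics, the same recursion is associated with Wu [7]. Ying and Wu [8] proved its consistency for a class of location models that includes the logistic one. Chang and Ying [9] gave a proof for logistic responses by showing, in turn, that the information diverges, that the estimates stay bounded, and that they converge. These are the closest rigorous analyses known to us. Related results on adaptive designs [10] and on adaptive one-bit thresholds [11] assume compact parameter and design sets.

Here we obtain the convergence of the thresholds from one identity and one inequality, and the limit of the CRB follows at once. We require that the start-up phase end with probability one or, for the start-up of [1], we condition on its first two bits being different. Section IV shows that some such convention is necessary. Apart from elementary integration theory, the only result we quote is that a nonnegative martingale converges.

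The martingale is an integrated likelihood ratio. This is the classical method of mixtures; see Robbins and Siegmund [12] and, for flat mixing measures, [13]. Bayesian arguments have also been used to prove the consistency of Bayes estimates in sequential designs [14]. Our contribution is the observation that, when the integral is taken over a half-line ending at $\theta$, a single increment of the martingale controls the error of the current ML threshold on that side.

Section II records the information carried by one bit. Section III defines the AQ scheme and states the result, which is discussed in Section IV and proved in Appendix A.

## II. Fixed Quantization Approach

Let $p_w$ be the density of the noise and let $F_w(x)=P(w_n>x)$, so that $F_w(-x)=1-F_w(x)$. A sensor with threshold $\tau$ sends $b\in\{-1,+1\}$ with probability $F_w(b(\tau-\theta))$. The score of this bit is

$$\frac{\partial}{\partial\theta}\ln F_w(b(\tau-\theta))=\frac{b\,p_w(\tau-\theta)}{F_w(b(\tau-\theta))}. \tag{2}$$

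It has mean zero and variance $G(\tau-\theta)$, where

$$G(x)\triangleq\frac{p_w^2(x)}{F_w(x)[1-F_w(x)]}. \tag{3}$$

Hence $\mathrm{CRB}_{\mathrm{FQ}}(\theta)=1/[NG(\tau-\theta)]$. The function $G$ is continuous, and

$$G(0)=\frac{2}{\pi\sigma_w^2},\qquad 0<G(x)\le\frac1{\sigma_w^2}. \tag{4}$$

The upper bound is the Cauchy-Schwarz inequality applied to $\operatorname{Cov}(w_n,\mathbf 1\{w_n>x\})=\sigma_w^2p_w(x)$.

## III. Adaptive Quantization Approach

### A. AQ via ML Estimation

Now let each $\tau_n$ be a real-valued function of $b_1,\ldots,b_{n-1}$. Since $w_n$ is independent of these bits,

$$P(b_n=b\mid b_1,\ldots,b_{n-1};\theta)=F_w(b(\tau_n-\theta)). \tag{5}$$

The likelihood of a candidate value $t$ after $n$ bits is therefore

$$\ell_n(t)=\prod_{k=1}^nF_w(b_k(\tau_k-t)). \tag{6}$$

Let $T$ be the first index $n$ with $b_n\ne b_1$. We need two standard properties of (6).

**(P1)** *The function $\ln\ell_n$ is strictly concave.* Indeed, $(\ln F_w)'=-p_w/F_w$ is strictly decreasing, because so is
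$$\frac{F_w(x)}{p_w(x)}=\int_0^\infty e^{-(2xs+s^2)/(2\sigma_w^2)}\,ds .$$

**(P2)** *For $n\ge T$, the function $\ell_n$ is integrable and vanishes at $\pm\infty$.* Indeed, if $b_i=1$ and $b_j=-1$ with $i,j\le n$, then $\ell_n(t)\le F_w(\tau_i-t)F_w(t-\tau_j)$, which has Gaussian decay in both directions.

Thus $\ell_n$ has a unique maximizer when $n\ge T$. The AQ rule is

$$\tau_n=\arg\max_{t\in\mathbb R}\ell_{n-1}(t),\qquad n>T. \tag{7}$$

For $N\ge T$, the ML estimate at the FC is $\tau_{N+1}$.

For $n<T$ the likelihood is strictly monotone and has no maximizer, so $\tau_1,\ldots,\tau_T$ must come from a *start-up rule*. The rule in [1] is $\tau_1=0$, $\tau_2=\Delta b_1$, with $\Delta>0$ so large that $b_2=-b_1$ is treated as certain. Under Gaussian noise this event can fail. One may either condition on it or continue the start-up when it fails, for example with

$$\tau_n=(n-1)\Delta b_1,\qquad n\le T \tag{8}$$

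(compare the initialization in [9]). Rule (8) gives exactly the scheme of [1] whenever $b_2=-b_1$. For every $\Delta>0$ it ends almost surely (a.s.), since $P(T>n)\le P(|x_n|\ge(n-1)\Delta)\to0$.

### B. CRB

By (6), the score of $b_1,\ldots,b_N$ is a sum of $N$ terms of the form (2). By (5), the $n$th term has mean zero and variance $G(\tau_n-\theta)$ given the earlier bits. The terms are therefore uncorrelated, and the Fisher information is

$$J_{\mathrm{AQ}}(\theta)=\frac1{\mathrm{CRB}_{\mathrm{AQ}}(\theta)}=\sum_{n=1}^NE\,[G(\tau_n-\theta)], \tag{9}$$

in agreement with [1, Eq. (16)].

*Proposition 1:* Let $\theta\in\mathbb R$ and let the noise be i.i.d. $\mathcal N(0,\sigma_w^2)$. Apply (7) after any start-up rule for which $T<\infty$ a.s., such as (8). Then $\tau_n\to\theta$ a.s., and

$$\lim_{N\to\infty}N\,\mathrm{CRB}_{\mathrm{AQ}}(\theta)=\frac{\pi\sigma_w^2}{2}. \tag{10}$$

Both conclusions also hold for the start-up $\tau_1=0$, $\tau_2=\Delta b_1$, with any $\Delta>0$, in the model conditioned on $b_2=-b_1$.

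*Proof:* The proof is given in Appendix A. ■

The limit (10) is Proposition 1 of [1]. Like that proposition, it concerns the CRB. For the estimate at the FC we obtain strong consistency, and we make no claim about its mean-square error.

## IV. Comparisons and Discussion

We first compare the proof with the earlier ones. The argument in [1] infers consistency from the regularity of the likelihood, but smoothness alone is not enough when the thresholds vary. For example, take $\tau_n=n$. Since $\sum_nF_w(n-\theta)<\infty$, the outcome $(+1,-1,-1,\ldots)$ has positive probability under every $\theta$, so no estimator is consistent. A complete proof must therefore use rule (7) to prevent the thresholds from escaping to infinity.

In the logistic analysis of [9, Theorem 2], this takes two preliminary arguments by contradiction, along with a local martingale convergence theorem and Kronecker's lemma. In Appendix A, the single inequality (14) excludes every persistent error, bounded or not, because its right side increases with the error. No preliminary bound on the thresholds, the information, or the curvature of the likelihood is needed. We also dispense with the unimodality of $G$, the Chernoff bound, and the Taylor expansion used in [1].

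Next, the convention about the start-up cannot be dropped. Under the rule of [1], the first two bits agree with probability

$$q=F_w(-\theta)F_w(\Delta-\theta)+F_w(\theta)F_w(\Delta+\theta)>0 .$$

Suppose that the infinite ML estimate were used as the threshold on this event. The next bit would be deterministic and the likelihood would not change, so no later bit would carry information. On the complementary event, $\tau_n\to\theta$ a.s. by Proposition 1. Hence $J_{\mathrm{AQ}}(\theta)/N\to(1-q)G(0)$, and the limit in (10) would be larger by the factor $1/(1-q)$. This factor is very close to one for the large $\Delta$ intended in [1], and rule (8) removes it for every $\Delta>0$.

## Appendix A
## Proof of Proposition 1

We use Doob's theorem that *a nonnegative martingale converges a.s. to a finite limit* [15, Ch. 11]. For $n\ge T$, define

$$R_n(t)\triangleq\frac{\ell_n(t)}{\ell_n(\theta)},\qquad V_n\triangleq\int_\theta^\infty R_n(t)\,dt . \tag{11}$$

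By (P2), $V_n$ is finite. From (6) and $F_w(-x)=1-F_w(x)$ we have, for $n>T$,

$$V_n-V_{n-1}=\frac{b_n}{F_w(b_n(\tau_n-\theta))}\,D_n, \tag{12}$$

where

$$D_n\triangleq\int_\theta^\infty R_{n-1}(t)\,\big[F_w(\tau_n-t)-F_w(\tau_n-\theta)\big]\,dt . \tag{13}$$

Condition on any one of the countably many possible start-up strings $(b_1,\ldots,b_T)$. Then $T$ is fixed, and each $V_n$ takes finitely many values, so it is integrable. The bits $b_1,\ldots,b_{n-1}$ determine $D_n$. Given these bits, the fraction in (12) has mean $1-1=0$ by (5). Hence $(V_n)_{n\ge T}$ is a nonnegative martingale, and by Doob's theorem its increments tend to zero a.s. The fraction has absolute value at least one, so $D_n\to0$ a.s.

Suppose now that $n>T$ and $\tau_n>\theta$. The function $R_{n-1}$ is log-concave by (P1), equals one at $\theta$, and is maximal at $\tau_n$ by (7). It is therefore at least one on $[\theta,\tau_n]$. Since the integrand in (13) is nonnegative for all $t\ge\theta$,

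$$D_n\ge\int_\theta^{\tau_n}\big[F_w(\tau_n-t)-F_w(\tau_n-\theta)\big]\,dt=\int_0^{\tau_n-\theta}s\,p_w(s)\,ds, \tag{14}$$

where we substituted $s=\tau_n-t$ and integrated by parts. The right side is a positive increasing function of $\tau_n-\theta>0$, so $D_n\to0$ forces $\limsup_n\tau_n\le\theta$ a.s. Reversing the signs of $\theta$, $w_n$, $\tau_n$ and $b_n$ preserves $T$, (5) and (7), and thus gives $\liminf_n\tau_n\ge\theta$ a.s. Hence $\tau_n\to\theta$ a.s.

Since $G$ is continuous and bounded, $E[G(\tau_n-\theta)]\to G(0)$ by bounded convergence. Averaging over $n$ in (9) and using (4), we obtain

$$\frac{J_{\mathrm{AQ}}(\theta)}{N}\to G(0)=\frac{2}{\pi\sigma_w^2}, \tag{15}$$

which is (10).

Finally, conditioning on $b_2=-b_1$ changes the law of $(b_1,b_2)$ but leaves (5) intact for $n\ge3$. The argument above then applies with $T=2$. In (9), the first two terms are replaced by the Fisher information of the conditioned pair $(b_1,b_2)$. This is finite and does not depend on $N$, so (15) is unchanged. ■
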